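# Lower bounds for bilinear fractional problems

Claude

*Autonomous unpublished manuscript*

**Abstract** : Malivert extended Konno's vertex method from bilinear objectives to ratios of bilinear functions. We measure what the denominator costs. On two polygons, the alternating simplex procedure of this method can be forced, under every pivot rule, to visit a proportion arbitrarily close to one of all couples of vertices. With a bilinear objective it makes only linearly many pivots. We then consider separate changes of the two variables which make the objective bilinear and preserve its strict comparisons on finite sets. They exist in bounded dimension if and only if a nontrivial complex combination of the numerator and the denominator is a product $a(x)b(y)$ of affine functions. For an explicit problem on two Klee–Minty $n$-cubes, preserving the pivots alone takes exactly $2^n-1$ variables in each block.

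## 1 Introduction

In linear optimization a single denominator is harmless. Charnes & Cooper [3] (1962) removed it by a projective change of variables, and Wagner & Yuan [14] (1968) showed that, on a polytope, pivoting on the ratio is equivalent to pivoting in the transformed linear program. For bilinear problems on a product of two polytopes, Konno [8] (1976) combined alternating simplex minimization with cutting planes. Ratios of bilinear functions were used in portfolio selection by Konno & Inori [9] (1989), and in 1998 Malivert [11] carried Konno's method over to them.

This raises two questions. The termination arguments of [11] rest on the finiteness of the number of vertices: can the resulting bound be improved? And is there, as in the linear case, a change of variables that brings the problem back to Konno's setting? The results we know of do not settle these points. The method of Dinkelbach [4] (1967) leads to a sequence of bilinear problems rather than to one. The convexification of He, Liu & Tawarmalani [5] (2023) applies a projective map to the vector of all monomials, and so mixes the two blocks of variables. The long paths of Klee & Minty [7] (1972) need a growing dimension and occur without any denominator.

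We obtain three answers.

* On polygons with $m_1\ge m_2\ge3$ vertices, Algorithm 2 of [11] can need more than $(m_2-1)(m_1-m_2/2)$ pivots under every pivot rule. Thus the trivial bound $m_1m_2$ is asymptotically exact when $m_2\to\infty$ and $m_2/m_1\to0$. With a bilinear objective on two polygons it makes fewer than $5(m_1+m_2)$ pivots.
* Fix an objective, and allow arbitrary separate changes of variables, defined on finite sets, that make it bilinear and preserve its strict comparisons in each variable. Either two extra variables per block always suffice, or for every $k\ge 3$ there are sets, one of them with $k$ points, that need at least $2k/3$ variables. For such sets $k$ variables always suffice. An algebraic test decides between the two cases. When both blocks have dimension at least three and $k$ exceeds these dimensions, the sets can be vertex sets of polytopes.
* For an explicit problem with $n$ variables and $2n$ inequalities per block, a bilinear objective reproducing all the improving pivots needs $2^n-1$ variables per block, and this number suffices.

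The least dimension in which given orderings can be made linear has been studied under the name of monotone rank. Lienkaemper [10] (2023) bounds it from below through two families of sign vectors, and both bounds are at most three in our last example. Our proof for that example uses cyclic orders, which Bogomolnaia & Laslier [1] (2007) used to bound the dimension of Euclidean preferences. The point here is that one bilinear fractional function produces all the cyclic shifts of an order. For the second result we pass from finite sets to a functional equation of the kind known in web geometry as an abelian relation. Lemma 4.3 is a self-contained variant, for monotone functions, of the converse of Abel's theorem [12]. It is proved by the usual device of differentiating away ridge functions [13].

Section 2 fixes the definitions and Section 3 counts pivots in the plane. Section 4 classifies the objectives, and Section 5 contains the exponential example.

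## 2 The model

As in [11], *bilinear* means affine in $x\in\mathbb R^{n_1}$ for fixed $y$ and affine in $y\in\mathbb R^{n_2}$ for fixed $x$. The problem is

$$(\mathcal P)\qquad \min\ F(x,y)=\frac{\phi(x,y)}{\psi(x,y)}\qquad\text{s.t. } x\in P_1,\ y\in P_2,$$

where $\phi,\psi$ are bilinear, $P_1,P_2$ are polytopes and $\psi>0$ on $P_1\times P_2$. Positivity need only be checked at couples of vertices.

**Definition 2.1** *Let $X\subset\mathbb R^{n_1}$ and $Y\subset\mathbb R^{n_2}$ be finite, with $\psi>0$ on $X\times Y$. A bilinearization of size $(N_1,N_2)$ consists of maps $u:X\to\mathbb R^{N_1}$, $w:Y\to\mathbb R^{N_2}$ and a bilinear function $G$ such that*

$$F(x,y)<F(x',y')\ \Longrightarrow\ G(u(x),w(y))<G(u(x'),w(y'))\tag{2.1}$$

*whenever $x=x'$ or $y=y'$. It is complete if (2.1) holds for all pairs of couples. A bilinearization of $(\mathcal P)$ is one for the vertex sets of $P_1$ and $P_2$.*

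The maps $u,w$ are arbitrary and may depend on $X$ and $Y$, and ties need not be preserved. A complete bilinearization reduces $(\mathcal P)$ to the minimization of $G$ on $\operatorname{conv}u(X)\times\operatorname{conv}w(Y)$.

**Proposition 2.2** *Let $|X|=k$ and $|Y|=m$.*

*(i) There are complete bilinearizations of sizes $(k,k)$ and $(k-1,m-1)$.*

*(ii) In any bilinearization, the functions $y\mapsto G(u(x),w(y))$, $x\in X$, span a space of dimension at most $N_2$ modulo the constants.*

**Proof** : For the first size, send $X$ onto the canonical basis of $\mathbb R^k$, put $w(y)=(F(x,y))_{x\in X}$, and take the scalar product for $G$. For the second, send $X$ and $Y$ onto the vertex sets of two simplices and interpolate $F$. The functions in (ii) are linear combinations of $1$ and the coordinates of $w$. ∎

## 3 Stationary couples

A *pivot* replaces one of the two current vertices by an adjacent vertex and strictly decreases $F$. A vertex from which no pivot is possible in one variable minimizes $F$ in that variable, since $F$ is linear fractional in it. We restate Algorithm 2 of [11], leaving the choice among the available pivots free.

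**Algorithm A**

**Step 0** : From a couple of vertices $(x^0,y^0)$, pivot in $x$ as long as possible, reaching $x^1$. Set $k=1$.

**Step 1** : From $(x^k,y^{k-1})$, pivot in $y$ as long as possible, reaching $y^k$. Stop if no pivot was made.

**Step 2** : From $(x^k,y^k)$, pivot in $x$ as long as possible, reaching $x^{k+1}$. Stop if no pivot was made. Otherwise increase $k$ by one and go to step 1.

We call each execution of a step a *phase*. No couple is visited twice, so there are fewer than $m_1m_2$ pivots when $P_i$ has $m_i$ vertices.

**Theorem 3.1** *Write $x=(s,p)$, $y=(r,q)$ and let*

$$F(x,y)=\frac{s-r}{p+q-2sr}.$$

*For all $m_1\ge m_2\ge3$ there are rational polygons with $m_1$ and $m_2$ vertices, on whose product the denominator is positive, and a starting couple from which every run of Algorithm A makes more than $(m_2-1)(m_1-m_2/2)$ pivots.*

**Proof** : Let $\varepsilon=1/40$ and put

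$$s_k=(-\varepsilon)^k,\qquad r_k=2\varepsilon^k,\qquad q_k=2r_k^2-18r_ks_{k+1}+9s_{k+1}^2,\qquad h_k=2r_k-18s_{k+1}.$$

Then $7\varepsilon^{2k}<q_k<9\varepsilon^{2k}$ and $h_k>3\varepsilon^k$. Let $P_1$ be the convex hull of the points $x_k=(s_k,9s_k^2)$, $1\le k\le m_1$. Let $P_2$ be that of the points $y_k=(r_k,q_k)$, $1\le k\le m_2$.

The $x_k$ lie on a parabola, so they are the vertices of $P_1$, in the cyclic order

$$x_1,x_3,x_5,\dots,x_6,x_4,x_2.\tag{3.1}$$

The slope of $[y_k,y_{k+1}]$ lies between $3\varepsilon^k$ and $5\varepsilon^k$. These slopes are strictly monotone, so the $y_k$ are the vertices of $P_2$. Since $q_k>r_k^2$, we have $\psi(x_l,y_k)>(s_l-r_k)^2\ge0$.

A direct expansion gives

$$\psi(x_l,y_k)+h_k\,\phi(x_l,y_k)=9(s_l-s_{k+1})^2 .$$

Hence $F(x_l,y_k)\ge-1/h_k$, with equality exactly when $l=k+1$. For $k<m_1$, the only vertex minimizing $F(\cdot,y_k)$ is therefore $x_{k+1}$.

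Next we check that, for $k\le m_2$, the only vertex minimizing $F(x_k,\cdot)$ is $y_k$.

* For $j<k$ we have $F(x_k,y_j)\ge-1/h_j>-\varepsilon^{-k}/120$.
* Let $k$ be even. Then $\phi(x_k,y_k)=-\varepsilon^k$ and $\psi(x_k,y_k)<14\varepsilon^{2k}$, so $F(x_k,y_k)<-\varepsilon^{-k}/14$. For $j>k$ we have $F(x_k,y_j)>0$.
* Let $k$ be odd. Then $\phi(x_k,y_k)=-3\varepsilon^k$ and $\psi(x_k,y_k)<22\varepsilon^{2k}$, so $F(x_k,y_k)<-\varepsilon^{-k}/8$. For $j>k$ we have $|\phi(x_k,y_j)|\le(1+2\varepsilon)\varepsilon^k$ and $\psi(x_k,y_j)>9\varepsilon^{2k}$, so $F(x_k,y_j)>-\varepsilon^{-k}/8$.

Starting from $(x_1,y_1)$, the phases thus end at $(x_2,y_1),(x_2,y_2),(x_3,y_2),(x_3,y_3),\dots$, whatever pivots are chosen.

Let $2\le k\le m_2$ and $k<m_1$. The phase leading from $x_k$ to $x_{k+1}$ follows one of the two arcs of (3.1) joining these vertices. One arc contains $x_{k-1}$, and it is excluded because

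$$F(x_{k-1},y_k)>F(x_{k-1},y_{k-1})>F(x_k,y_k).$$

The other arc contains every $x_l$ with $l\ge k$. So, besides $(x_1,y_1)$ and $(x_2,y_1)$, the run visits all couples $(x_l,y_k)$ with $2\le k\le m_2$ and $k\le l\le m_1$. There are $(m_2-1)(m_1-m_2/2)$ of these. ∎

An affine change of coordinates puts each polygon in the form $\{Ax\le b,\ x\ge0\}$, $b\ge0$, used in [11]. The complete algorithm of [11] begins with Algorithm A, so it inherits the lower bound. The back and forth motion in the proof cannot occur without a denominator.

**Proposition 3.2** *If $F$ is bilinear and $P_1,P_2$ are polygons in the plane with $m_1,m_2$ vertices, then every run of Algorithm A makes fewer than $5(m_1+m_2)$ pivots.*

**Proof** : Up to a constant, $F={}^tc_1x+{}^tc_2y+{}^txCy$. Put $g^k=c_1+Cy^k$. All phases other than the first and the last contain a pivot.

Consider a nonempty phase from $x^k$ to $x^{k+1}$, with $k\ge2$. The vertex $x^k$ does not minimize $F(\cdot,y^k)$. It does not maximize it either, because $F(x^{k-1},y^k)\ge F(x^{k-1},y^{k-1})>F(x^k,y^k)$. Let $d^+$ and $d^-$ be the counterclockwise and clockwise edge vectors leaving $x^k$, so that $\det(d^+,d^-)>0$. Then $g^k\cdot d^+$ and $g^k\cdot d^-$ have strictly opposite signs. The numbers $g^{k-1}\cdot d^\pm$ are nonnegative, and not both zero since $g^{k-1}\neq0$. The identity

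$$\det(g^{k-1},g^k)\det(d^+,d^-)=(g^{k-1}\cdot d^+)(g^k\cdot d^-)-(g^{k-1}\cdot d^-)(g^k\cdot d^+)$$

shows that $\delta_k=\det(g^{k-1},g^k)$ is positive if the phase turns counterclockwise and negative otherwise. We claim that the sign of $\delta_k$ changes at most twice along these phases.

Suppose first that $C=a\,{}^tb$ has rank at most one, and put $\alpha_k=a\cdot x^k$, $\beta_k=b\cdot y^k$. The inequalities $F(x^{k+1},y^k)<F(x^k,y^k)$ and $F(x^{k+1},y^{k-1})\ge F(x^k,y^{k-1})$ give $(\alpha_{k+1}-\alpha_k)(\beta_k-\beta_{k-1})<0$. Likewise $(\alpha_{k+1}-\alpha_k)(\beta_{k+1}-\beta_k)<0$ if the following phase is nonempty. So $\delta_k=(\beta_k-\beta_{k-1})\det(c_1,a)$ has constant sign.

Suppose now that $C$ is invertible. After translating $x$, taking $c_1+Cy$ as the second variable and dropping a constant, we have $F=x\cdot y$ and $g^k=y^k$. Put

$$v_1=x^k\cdot y^{k-1},\qquad v_2=x^k\cdot y^k,\qquad v_3=x^{k+1}\cdot y^k,\qquad v_4=x^{k+1}\cdot y^{k+1}.$$

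If the phase leaving $x^{k+1}$ is nonempty, then $v_1>v_2>v_3>v_4$. Moreover

$$\det(x^k,x^{k+1})\,\delta_k=v_1v_3-v_2\,(x^{k+1}\cdot y^{k-1}),\qquad x^{k+1}\cdot y^{k-1}\ge v_1,$$

$$\det(x^k,x^{k+1})\,\delta_{k+1}=v_2v_4-v_3\,(x^{k}\cdot y^{k+1}),\qquad x^{k}\cdot y^{k+1}\ge v_2 .$$

Both products are negative if $v_4>0$, and both are positive if $v_1<0$. A change of sign therefore requires $0\in[v_4,v_1]$. The intervals attached to indices differing by two or more are disjoint, and the claim follows.

The phases in $x$ that start from $x^2,x^3,\dots$ thus form at most three consecutive groups, each turning in one direction. A group starting at $x^k$ cannot come back to $x^k$, since $F(x^k,\cdot)\ge F(x^k,y^k)$ on $P_2$. So each group has fewer than $m_1$ pivots, and so has each of the first two phases in $x$. This makes fewer than $5m_1$ pivots in $x$. The same argument, applied after step 0, gives fewer than $5m_2$ pivots in $y$. ∎

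## 4 Changes of variables

In this section $F$ is fixed, and $U\subset\mathbb R^{n_1}$, $V\subset\mathbb R^{n_2}$ are nonempty open convex sets with $\psi>0$ on $U\times V$. They may be arbitrarily small, so the denominator may be almost constant.

Call $F$ *reducible* if

$$\alpha\phi(x,y)+\beta\psi(x,y)=a(x)\,b(y)\tag{4.1}$$

for some $(\alpha,\beta)\in\mathbb C^2\setminus\{0\}$ and some complex affine functions $a,b$, possibly zero. Equivalently, the $2\times2$ minors of the coefficient matrix of $\alpha\phi+\beta\psi$ have a common nontrivial zero $(\alpha,\beta)$.

**Proposition 4.1** *If $F$ is reducible, then for all finite $X\subset U$, $Y\subset V$ it has a complete bilinearization of size $(n_1+2,n_2+2)$.*

**Proof** : We may normalize (4.1) as $\psi=ab$ or as $\phi-t\psi=ab$. When the left side is real, $a$ and $b$ can be taken real.

If $\psi=ab$, then $F$ is bilinear in $(1,x)/a(x)$ and $(1,y)/b(y)$. This is the transformation of Charnes and Cooper applied to each block.

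Let $\phi-t\psi=ab$ with $t$ real. With the convention $1/0=0$,

$$M\operatorname{sgn}(F-t)-\frac1{F-t}=M\operatorname{sgn}a(x)\operatorname{sgn}b(y)-\frac{\psi(x,y)}{a(x)b(y)}.$$

For large $M$ the left side is a strictly increasing function of $F$ on $X\times Y$. The right side is bilinear in $(\operatorname{sgn}a(x),(1,x)/a(x))$ and $(\operatorname{sgn}b(y),(1,y)/b(y))$.

If $t$ is not real, then $F-t=ab/\psi$ never vanishes. So $a$ and $b$ have continuous arguments on $U$ and $V$, and $\arg a(x)+\arg b(y)$ is a continuous argument of $F-t$. It is a strictly monotone function of $F$, and one variable in each block is enough. ∎

We turn to the converse. Let $E$ be the space of affine functions on $\mathbb R^{n_2}$, and let $L_x\subset E$ be the span of $\phi(x,\cdot)$ and $\psi(x,\cdot)$. Points $x_1,\dots,x_k\in U$, with $k\ge3$, are called *admissible* if the spaces $L_i=L_{x_i}$ are two-dimensional and distinct, and no three of them have a common nonzero element. They are called *skew* if in addition $L_i\cap L_j=\{0\}$ for $i\ne j$.

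Fix admissible points until the end of Proposition 4.4, and put $\theta_i=F(x_i,\cdot)$. The gradient of $\theta_i$ does not vanish on $V$, and its level sets are hyperplanes with equations in $L_i$. We identify $y$ with $(1,y)$, and $E$ with the space of linear forms on $\mathbb R^{n_2+1}$. Let $\pi_i:\mathbb R^{n_2+1}\to\mathbb R^2$ be the surjective linear map with components $\phi(x_i,\cdot)$ and $\psi(x_i,\cdot)$, and let $Z_i$ be its kernel.

**Lemma 4.2** *There are $z_j\in Z_j$ such that $\pi_iz_j$ and $\pi_iz_l$ are linearly independent whenever $i,j,l$ are distinct.*

**Proof** : Identify $L_i$ with the dual of $\mathbb R^2$ through $\pi_i$. Then $\pi_iZ_j$ is the annihilator of $L_i\cap L_j$, hence a line or the whole plane. By admissibility, $\pi_iZ_j$ and $\pi_iZ_l$ are not one and the same line. So each $\det(\pi_iz_j,\pi_iz_l)$ is a nonzero polynomial on $Z_1\times\dots\times Z_k$, and a generic point avoids all their zeros. ∎

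For $i\neq j$ put $\ell_{ij}(\xi)=\det(\pi_i\xi,\pi_iz_j)$. Up to a factor, this is the only nonzero element of $L_i$ that vanishes at $z_j$. It therefore spans $L_i\cap L_j$ when this space is not zero. Fix an open ball $B\subset V$ on which no $\ell_{ij}$ vanishes.

**Lemma 4.3** *Let $\Omega\subset B$ be nonempty, open and convex. Let $g_i$ be bounded nondecreasing functions on the open intervals $\theta_i(\Omega)$, and let $J$ be the set of indices for which $g_i$ is not constant. Let $R$ be the space of those $\lambda\in\mathbb R^k$ for which $\sum\lambda_i\,g_i\circ\theta_i$ is constant almost everywhere on $\Omega$. Then the projection of $R$ on $\mathbb R^J$ has dimension at most $k/3$. It is zero if the points are skew.*

**Proof** : Let $K$ be the open cone generated by $\{1\}\times\Omega$, and put $h_i(\sigma,\tau)=g_i(\sigma/\tau)$ on $\pi_iK$. These functions are homogeneous of degree $0$. For $\lambda\in R$, the sum $\sum\lambda_i\,h_i\circ\pi_i$ is constant almost everywhere on $K$. All derivatives below are taken in the sense of distributions.

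The derivative $D_l$ along $z_l$ annihilates $h_l\circ\pi_l$. For $i\ne j$ put

$$\gamma_{ij}=\Big(\prod_{l\ne i,j}D_l\Big)(h_i\circ\pi_i).$$

The product is not empty, since $k\ge3$. Applying it to the sum gives

$$\lambda_i\gamma_{ij}+\lambda_j\gamma_{ji}=0\qquad(\lambda\in R).\tag{4.2}$$

We claim that for $i\in J$ at least two of the $\gamma_{ij}$ are nonzero. Otherwise there is $j_0\ne i$ such that $\gamma_{ij}=0$ for all $j\ne i,j_0$. Write $\partial_l$ for the derivative along $\pi_iz_l$ in $\mathbb R^2$. Then $\partial_{j_0}h_i$ is annihilated by the $k-2$ operators

$$\prod_{l\ne i,j_0,j}\partial_l,\qquad j\neq i,j_0 .$$

View them as binary forms of degree $k-3$. By Lemma 4.2, at a nontrivial zero of the linear form $\partial_j$, the one of index $j$ is the only one that does not vanish. They are therefore a basis of the forms of this degree. So all derivatives of order $k-3$ of $\partial_{j_0}h_i$ vanish, and $\partial_{j_0}h_i$ is a polynomial. Being homogeneous of degree $-1$, it is zero.

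Now $h_i$ is annihilated by $\partial_{j_0}$ and by $\sigma\partial_\sigma+\tau\partial_\tau$. These two vector fields are independent at every point of $\pi_iK$, because $\ell_{ij_0}$ does not vanish on $K$. Hence $g_i$ is constant almost everywhere. Being monotone on an open interval, it is constant. This contradicts $i\in J$ and proves the claim.

Let $J'$ be the set of $i\in J$ for which the coordinate $\lambda_i$ is not identically zero on $R$. Suppose that $i\in J'$ and $\gamma_{ij}\ne0$. Then (4.2) shows that $\gamma_{ji}\neq0$, that $j\in J'$, and that the coordinates $\lambda_i,\lambda_j$ are proportional on $R$. By the claim, each class of proportional coordinates in $J'$ has at least three members. The dimension of the projection is at most the number of classes, hence at most $k/3$.

Finally let the points be skew, and suppose that $i\in J'$ and $\gamma_{ij}\neq0$. By (4.2), $\gamma_{ij}$ is a multiple of $\gamma_{ji}$, so its derivatives along $Z_i+Z_j=\mathbb R^{n_2+1}$ vanish. It is constant and homogeneous of degree $2-k<0$, hence zero. This contradiction shows that $J'$ is empty. ∎

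The next step is to return to finite sets. A limit of monotone functions may be constant, and Lemma 4.3 says nothing about the coefficients of constant functions. The points $p_i^\pm$ below are chosen to overcome this.

**Proposition 4.4** *For admissible $x_1,\dots,x_k$ there is a finite set $Y\subset V$ with the following property. If $f_1,\dots,f_k:Y\to\mathbb R$ satisfy*

$$\theta_i(y)<\theta_i(y')\ \Longrightarrow\ f_i(y)<f_i(y'),\tag{4.3}$$

*then they span, modulo the constants, a space of dimension at least $2k/3$. For skew points, $Y$ can be chosen so that this dimension is always $k$.*

**Proof** : Take a closed ball $B_0\subset B$ and write $\theta_i(B_0)=[\alpha_i,\beta_i]$. The two extreme values are attained at boundary points $q_i^-$ and $q_i^+$, where the level hyperplane of $\theta_i$ is tangent to $B_0$. If some $\theta_j$ with $j\ne i$ also had an extremum on $B_0$ at one of these points, the tangent hyperplane would have an equation in $L_i\cap L_j$, and $\ell_{ij}$ would vanish in $B$. Hence $\alpha_j<\theta_j(q_i^\pm)<\beta_j$. Moving $q_i^\pm$ slightly outwards, we get points $p_i^\pm\in B$ such that

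$$\theta_i(p_i^-)<\alpha_i,\qquad\theta_i(p_i^+)>\beta_i,\qquad\alpha_j<\theta_j(p_i^\pm)<\beta_j\quad(j\ne i).\tag{4.4}$$

The set

$$\Omega=\{y\in B\ :\ \theta_i(p_i^-)<\theta_i(y)<\theta_i(p_i^+)\text{ for all }i\}$$

is open and convex, and contains $B_0$. Let $S$ consist of all the points $p_i^\pm,q_i^\pm$ together with a countable dense subset of $\Omega$. Write $S$ as an increasing union of finite sets $Y_\nu$, each containing all the $p_i^\pm$.

Put $d=\lfloor k/3\rfloor+1$, or $d=1$ in the skew case, and suppose that no $Y_\nu$ has the required property. For each $\nu$ there are then functions $f_i^\nu$ satisfying (4.3), and a $d$-dimensional space of vectors $\lambda$ for which $\sum\lambda_if_i^\nu$ is constant on $Y_\nu$. We may normalize so that $f_i^\nu(p_i^-)=0$ and $f_i^\nu(p_i^+)=1$. All values then lie in $[0,1]$.

Along a subsequence, the $f_i^\nu$ converge pointwise on $S$ to functions $f_i$, and orthonormal bases of the $d$-dimensional spaces converge to a basis of a $d$-dimensional space $R_0$. For $\lambda\in R_0$, the sum $\sum\lambda_if_i$ is constant on $S$. Moreover $\theta_i(y)<\theta_i(y')$ implies $f_i(y)\le f_i(y')$.

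For $t\in\theta_i(\Omega)$ define $g_i(t)=\sup\{f_i(y):y\in S,\ \theta_i(y)<t\}$. This function is nondecreasing, and

$$g_i(\theta_i(y))\le f_i(y)\le g_i(t)\qquad\text{for } y\in S\cap\Omega,\ t>\theta_i(y).\tag{4.5}$$

For $y\in\Omega$ outside countably many hyperplanes, every $g_i$ is continuous at $\theta_i(y)$. At such a point, (4.5) shows that $f_i(y')\to g_i(\theta_i(y))$ as $y'\to y$ in $S$. With the notation of Lemma 4.3, it follows that $R_0\subset R$.

We show that $R_0$ projects injectively on $\mathbb R^J$. Let $\lambda\in R_0$ vanish on $J$. For $j\notin J$, (4.5) gives $f_j(q_j^-)=f_j(q_j^+)$. By (4.4), we then have $f_j(p_i^-)=f_j(p_i^+)$ for every $i\ne j$. Consequently, for each $i$,

$$0=\sum_j\lambda_j\big(f_j(p_i^+)-f_j(p_i^-)\big)=\lambda_i .$$

So the projection of $R$ has dimension at least $d$, which contradicts Lemma 4.3. ∎

The factor $2/3$ cannot be increased here when $n_2=2$ and $V=B$. Indeed, the functions $\log|\ell_{12}/\ell_{13}|$, $\log|\ell_{23}/\ell_{12}|$ and $\log|\ell_{13}/\ell_{23}|$ are then strictly monotone functions of $\theta_1,\theta_2,\theta_3$ respectively, and their sum is zero. Grouping the indices by threes gives dimension $\lceil2k/3\rceil$.

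It remains to find admissible points. Let $W\subset E$ be the sum of all the spaces $L_x$.

**Lemma 4.5** *If $F$ is not reducible and $\dim W\ge3$, then the admissible $k$-tuples are dense in $U^k$.*

**Proof** : Fix $b\in E\setminus\{0\}$. We show that $b,\phi(x,\cdot),\psi(x,\cdot)$ are linearly independent for $x$ outside a proper algebraic set. Let $\Phi_c(x)$ and $\Psi_c(x)$ be the coordinates of $\phi(x,\cdot)$ and $\psi(x,\cdot)$ in a basis of $E/\mathbb Rb$. We regard them as linear forms in $(1,x)$. If the assertion fails, then $\Phi_c\Psi_e=\Phi_e\Psi_c$ for all $c,e$.

Some $\Psi_e$ is nonzero, since otherwise $\psi=a(x)b(y)$. If $\Phi_e=t\Psi_e$ for a scalar $t$, then $\Phi_c=t\Psi_c$ for all $c$, and $\phi-t\psi=a(x)b(y)$, which is also excluded. So $\Phi_e$ and $\Psi_e$ are independent. Unique factorization gives scalars $\mu_c$ with $\Psi_c=\mu_c\Psi_e$ and $\Phi_c=\mu_c\Phi_e$. The image of $W$ in $E/\mathbb Rb$ is then a line, contrary to $\dim W\ge3$.

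Now choose the points one at a time. The space $L_x$ of the new point must be two-dimensional and must avoid finitely many vectors $b$: one nonzero vector in each earlier $L_i$, and one in each nonzero intersection of two earlier spaces. This excludes only a proper algebraic set. ∎

**Theorem 4.6** *Suppose that $F$ is not reducible. After exchanging $x$ and $y$ if necessary, there are for every $k\ge3$ finite sets $X\subset U$ and $Y\subset V$, with $|X|=k$, on which every bilinearization has $N_2\ge2k/3$. If $n_1,n_2\ge3$ and $k>\max(n_1,n_2)$, then $X$ and $Y$ can be taken to be the vertex sets of full-dimensional polytopes.*

**Proof** : If $W$ and its analogue for the other variable both had dimension at most two, then $\alpha\phi+\beta\psi$ would be represented by a $2\times2$ matrix. Its determinant has a nontrivial complex zero $(\alpha,\beta)$, so $F$ would be reducible. We may therefore assume $\dim W\ge3$. The first assertion follows from Lemma 4.5 and Propositions 4.4 and 2.2 (ii).

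For the second, we first restrict $y$ to a hyperplane $H=\{\eta=0\}$ meeting $V$. This replaces $E$ by $E/\mathbb R\eta$, and the possible $\eta$ form a nonempty open subset of $E$. We check that a generic $\eta$ preserves both hypotheses of Lemma 4.5. Recall that $\dim E\ge4$.

The image of $W$ has dimension at least three if $W=E$, and also if $\eta\notin W$. Next, for $(\alpha,\beta)\ne0$, let $I(\alpha,\beta)\subset E\otimes\mathbb C$ be the span of the functions $\alpha\phi(x,\cdot)+\beta\psi(x,\cdot)$. Its dimension is at least two. The restricted objective can be reducible only if $\eta$ lies in some $I(\alpha,\beta)$ of dimension two. These planes depend algebraically on the single parameter $(\alpha:\beta)$. Their union thus lies in a complex algebraic set of dimension at most three, which a generic real $\eta$ avoids.

Being the vertices of a full-dimensional polytope is an open condition on $k$ points. By Lemma 4.5 there is such a polytope $P_1\subset U$ whose vertices are admissible for the restricted objective. Proposition 4.4 gives a finite set $Y_0\subset V\cap H$. Its property persists when points are added, so we may assume that $Y_0$ lies on no sphere and in no proper affine subspace of $H$.

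Let $e$ be a normal vector of $H$, and move each $y\in Y_0$ to $y+\delta\|y\|^2e$, with $\delta>0$. The new points lie on a paraboloid and are the vertices of a full-dimensional polytope $P_2$. For small $\delta$ they stay in $V$, and all strict inequalities $\theta_i(y)<\theta_i(y')$ persist. A bilinearization for $P_1\times P_2$ thus yields functions satisfying (4.3) on $Y_0$, and $N_2\ge2k/3$. ∎

By Proposition 4.1 and Theorem 4.6, bilinearizations of bounded size exist on all finite sets if and only if $F$ is reducible. For most objectives with $n_2\ge4$, nothing improves in the worst case on using one variable for each vertex of $P_1$.

**Proposition 4.7** *Let $n_2\ge4$, and let $P_1\subset U$ be a polytope with $k\ge3$ vertices that are skew. Then there is a polytope $P_2\subset V$ such that the least $N_2$ in a bilinearization of $(\mathcal P)$ is exactly $k$. For a given $P_1$, the vertices are skew for all $(\phi,\psi)$ outside a proper algebraic set.*

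**Proof** : Since $\dim E\ge5$, we can choose $\eta$ as above outside all the four-dimensional spaces $L_i+L_j$. The vertices remain skew after restriction to $H$. Proposition 4.4 and the lifting to a paraboloid give $N_2\ge k$, and Proposition 2.2 (i) gives equality. For the last assertion, let $x\ne x'$. The linear map sending $(\phi,\psi)$ to $(\phi(x,\cdot),\psi(x,\cdot),\phi(x',\cdot),\psi(x',\cdot))$ is onto $E^4$, so these four functions are generically independent. ∎

These results concern a single exact transformation that keeps the two blocks separate, as the method of [8, 11] requires. They do not exclude parametric reductions such as that of [4]. Also, the compactness argument gives no bound on the number of vertices of $P_2$. The next section supplies an instance of small size.

## 5 An example

Let $n\ge2$ and $m=2^n$. We use the Klee–Minty cube in the form of Kitahara & Mizuno [6],

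$$K_n=\{z\in\mathbb R^n\ :\ z\ge0,\ \ 2(z_1+\dots+z_{l-1})+z_l\le2^l-1,\ \ 1\le l\le n\},$$

and the linear forms $r(z)=\sum z_l$ and $q(z)=\sum(2^l-1)z_l$. The following lemma is a form of the known construction of a parabola by reflections [2].

**Lemma 5.1** *The vertices of $K_n$ can be numbered $v_0,\dots,v_{m-1}$ so that $r(v_j)=j$, $q(v_j)=j^2$, and $v_j$ is adjacent to $v_{j+1}$, with indices taken modulo $m$.*

**Proof** : The statement holds for $K_1=[0,1]$. Assume it for $K_{n-1}$ and put $c=2^n-1$. We have $c-2r\ge1$ on $K_{n-1}$, so

$$K_n=\{(z,z_n)\ :\ z\in K_{n-1},\ 0\le z_n\le c-2r(z)\}$$

is combinatorially a prism. The two vertices above the vertex numbered $j$ have $(r,q)=(j,j^2)$ and $(r,q)=(c-j,\ j^2+c(c-2j))=(c-j,(c-j)^2)$. The bottom facet contains the path $0,\dots,2^{n-1}-1$ and the top facet contains the path $2^{n-1},\dots,c$. Two vertical edges close the cycle. ∎

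**Theorem 5.2** *Let $P_1=P_2=K_n$ and*

$$F(x,y)=\frac{2r(x)-2r(y)+1}{4q(x)+4q(y)-8r(x)r(y)+4r(x)-4r(y)+1}.$$

*The denominator is at least $1$ on $K_n\times K_n$. Every bilinearization of this problem has $N_1\ge2^n-1$ and $N_2\ge2^n-1$, even if (2.1) is required only for couples joined by a pivot. There is a complete bilinearization of size $(2^n-1,2^n-1)$.*

**Proof** : At $(v_i,v_j)$ the denominator is $(2i-2j+1)^2\ge1$, and

$$F(v_i,v_j)=\frac1{2i-2j+1}.\tag{5.1}$$

Fix $i$ and let $j$ go round the cycle. The step from $v_j$ to $v_{j+1}$ strictly decreases $F$ if $j=i$, and strictly increases it otherwise. This includes the step from $v_{m-1}$ to $v_0$.

Given $u,w,G$ that respect the pivots, define the $m\times m$ matrix

$$\Delta_{ij}=G(u(v_i),w(v_{j+1}))-G(u(v_i),w(v_j)).$$

Its off-diagonal entries are positive and its rows sum to zero. Suppose that $\Delta\mu=0$, and let $\mu_i$ be a largest coordinate of $\mu$. Then $\sum_{j\ne i}\Delta_{ij}(\mu_j-\mu_i)=0$, so $\mu$ is constant. Hence $\Delta$ has rank $m-1$. On the other hand, $\Delta_{ij}$ is the scalar product of $w(v_{j+1})-w(v_j)\in\mathbb R^{N_2}$ with a vector depending only on $i$. Therefore $N_2\ge m-1$.

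For fixed $j$, the step from $v_i$ to $v_{i+1}$ strictly increases $F$ if $i+1\equiv j \pmod m$, and strictly decreases it otherwise. The same argument gives $N_1\ge m-1$. The upper bound is Proposition 2.2 (i). ∎

All coefficients of this problem are integers of $O(n)$ bits. The numerator is affine, and the product term of the denominator has rank one.

The same proof shows that the $m\times m$ matrix (5.1) has monotone rank at least $m-1$. Yet the sign of $F(v_i,v_j)-t$ is that of a polynomial of degree at most two in $i$, and the sign of $F(v_i,v_j)-F(v_l,v_j)$ is that of a polynomial of degree at most two in $j$. Its threshold and difference sign vectors therefore have sign rank at most three, and the lower bounds of [10, Proposition 3.16] stay bounded as $m$ grows.
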